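\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{Species Richness in the Thorin Family:\\ Sharp Two-Sided Bounds and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When abundances are unrestricted, a survey supports only a lower confidence limit for the number of species. We study the mixed Poisson partition process of Li and Li under the assumption that the reciprocal of its first derivative ratio is a Stieltjes function. This nonparametric family, the Thorin family, contains the gamma, lognormal, inverse Gaussian, Sichel, log-series and power law models. Within it, the expected number of unseen species is the limit of a sequence of alternately lower and upper bounds. The $k$th bound is the best possible given the first $k+1$ expected frequencies. The first is the Chao1 formula, and the second is the formula of Li and Li. We give a confidence interval with finite-sample coverage over the family. Let $n$, the expected number of singletons, grow while the survey time stays fixed. Both endpoints of the interval are then consistent whenever richness is finite. If the ratio of doubletons to singletons is bounded, the accumulation curve can be extrapolated to time $t_n$ with uniformly vanishing relative error if and only if $t_n=o(\log^2 n)$. If also the normalized discovery rate is at most $Mt^{-1-\beta}$, with $\beta>0$ and $M$ large enough, the minimax rate for richness divided by $n$ is $(\log n)^{-2\beta}$. Finally, we construct one interval that is nearly optimal at every member with finite richness. With probability tending to one, its normalized length is at most twice the smallest median normalized length that a valid interval can have at size $n/\log^4 n$.
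\end{abstract}

\noindent{\bf MSC:} Primary 62G15, 62P10; secondary 60E07, 92D40.

\noindent{\bf Keywords:} Chao1 estimator, Derivative ratio, Gauss quadrature, Generalized gamma convolution, Species accumulation curve, Species richness.

\section{Introduction}

How many classes does a population contain, when some of them are missing from the sample? The question has been asked about the vocabulary of an author \cite{ET}, the genes in a library \cite{ML}, the receptors of an immune system \cite{DS}, and the species of a community \cite{FCW}. We use the language of ecology. A survey reports the {\em frequency of frequencies} (FoF) $\tilde N=(N_1,N_2,\ldots)$, where $N_k$ counts the species seen $k$ times. The count $N_0$ is missing.

The parametric approach takes the abundances to be gamma \cite{FCW,Engen}, lognormal \cite{Bulmer} or generalized inverse Gaussian \cite{Sichel}. Its confidence limits are justified only for the family chosen. The nonparametric approach gives lower bounds, of which Chao1 \cite{Chao} is the first in an increasing sequence \cite{Harris,ML,DS}. It gives nothing on the other side. Mao and Lindsay \cite{ML} proved that a level $1-\alpha$ upper limit for the odds of missing a species, valid for all Poisson mixtures, is infinite with probability at least $1-\alpha$. Methods between these extremes pin down the rare species in various ways. They assume a known minimum abundance \cite{WY}, a parametric form for the small counts or their ratios \cite{KOG,WB}, or convexity together with an identifying condition at zero \cite{DHKR}.

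Li and Li \cite{LL} approach the problem through the expected species accumulation curve (ESAC) $\psi(t)$ and its {\em first derivative ratio} $\xi(t)=-\psi^{(1)}(t)/\psi^{(2)}(t)$. They fit a linear family $\mathrm{LDR}_1$ and a rational family $\mathrm{RDR}_1$ to $\xi$. They observe that Chao1 continues $\xi$ beyond the survey as a constant, and they obtain a new estimator by continuing it along its tangent. They leave the nonparametric use of their framework open.

In $\mathrm{LDR}_1$ and $\mathrm{RDR}_1$, the function $1/\xi(t)$ is in general a sum of one or two terms $c/(t+b)$. We allow any mixture of such terms, and call the result the {\em Thorin family}. By the theory of generalized gamma convolutions \cite{Thorin,Bond}, it contains all the parametric models named above. An interval valid over this family therefore requires no choice among them. The purpose of this paper is to determine what a survey can say about richness in this family.

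Our first result is that the two extrapolations of \cite{LL} begin an infinite sequence. Its terms are alternately sharp lower and sharp upper bounds, and it converges to the expected number of unseen species. Our other results describe the effect of sampling error. Let $n$ be the expected number of singletons. No interval valid over the family can asymptotically improve on the bounds of order about $2\log n$. Uniform extrapolation is possible on the time scale $\log^2 n$, provided that the ratio of doubletons to singletons is bounded. For unrestricted abundances the known horizon is the logarithm of the sample size, with errors measured against the size of the future sample \cite{OSW,PW}. We also find the minimax rate for richness under a polynomial tail condition, and an interval that is nearly the shortest possible at each community with finite richness.

Several of the tools are classical. The lower bounds in \cite{Harris,ML,DS} come from Gauss quadrature of a reweighted abundance distribution, for which the companion upper bound is infinite. We apply quadrature to the Thorin measure instead, and use the fact that Gauss and Gauss--Radau rules err in opposite directions \cite{GM}. Equivalent Pad\'e approximants have been used to approximate a known generalized gamma convolution \cite{FHK,Hack}, and density estimation in that class is studied in \cite{Lav}. Our lower bounds use moment matching, as in \cite{WY}, with a damping step that makes it work for heavy-tailed abundances.

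Section~\ref{s:family} defines the family, and Section~\ref{s:bounds} gives the alternating bounds. Section~\ref{s:ci} constructs confidence intervals. Minimax rates are in Section~\ref{s:minimax}, and optimality at a given community is in Section~\ref{s:local}. Three classical models are worked out in Section~\ref{s:ex}. Section~\ref{s:disc} discusses the limits of the results. Proofs are in the appendices.

\section{Thorin Family}\label{s:family}

We recall what we need from \cite{LL}, with the survey running over $[0,1]$. A mixed Poisson partition process (MPPP) is specified by a nonzero measure $\nu$ on $[0,\infty)$ with $\int\min\{1,\lambda^{-1}\}\nu(d\lambda)<\infty$. The positive rates of the species form a Poisson process with intensity $\tilde\nu(d\lambda)=\nu(d\lambda)/\lambda$, and a species with rate $\lambda$ appears at the times of a Poisson process with that rate. An atom of $\nu$ at zero stands for species that appear only once. The ESAC satisfies $\psi(0)=0$ and $\psi^{(1)}(t)=\int\exp(-\lambda t)\nu(d\lambda)$, and the condition on $\nu$ is equivalent to $\psi(1)<\infty$. The counts $N_1,N_2,\ldots$ are independent Poisson variables with means
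\[
e_k=\int\frac{\lambda^{k-1}\exp(-\lambda)}{k!}\,\nu(d\lambda),
\]
and their sum $N_+$ has mean $\psi(1)$. We write $P_\nu$ for the law of $\tilde N$, which is a sufficient statistic.

Define
\[
g(t)=\frac{\psi^{(1)}(t)}{\psi^{(1)}(1)},\qquad S(t)=\frac1{\xi(t)}=-\frac{g^{(1)}(t)}{g(t)},\qquad A(t)=tS(t).
\]
The expected number of new species found between times $1$ and $t$ is
\[
H(t)=\psi(t)-\psi(1)=e_1\int_1^t g(v)\,dv .
\]
Our main target is $e_0=H(\infty)$, the expected number of unseen species. Species richness is $E(D)=\psi(1)+e_0$. We write $e_k(\mu)$, $H_\mu$ and $\psi_\mu$ for these quantities under another measure $\mu$.

The expected FoF gives the Taylor coefficients of $g$ and $S$ at $t=1$. Put $q_j=(j+1)e_{j+1}/e_1$. For $s$ near zero,
\begin{equation}\label{eq:G}
G(s):=g(1-s)=\sum_{j\ge0}q_js^j=\exp\Big(\sum_{j\ge0}\frac{m_js^{j+1}}{j+1}\Big),\qquad S(1-s)=\sum_{j\ge0}m_js^j,
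\end{equation}
where the $m_j$ are found from $(j+1)q_{j+1}=\sum_{i=0}^jm_iq_{j-i}$. Thus $(e_1,\ldots,e_{k+1})$ and $(e_1,m_0,\ldots,m_{k-1})$ determine each other. In particular,
\begin{equation}\label{eq:m01}
m_0=\frac{2e_2}{e_1},\qquad m_1=\frac{6e_3}{e_1}-\frac{4e_2^2}{e_1^2}.
\end{equation}

\vspace{0.3cm}\noindent
{\bf Definition: (Thorin Family)} An MPPP belongs to the {\em Thorin family} $\TT$ if $S$ is a Stieltjes function, that is,
\[
S(t)=a+\int_{[0,\infty)}\frac{U(db)}{t+b},\qquad(t>0),
\]
for some $a\ge0$ and some measure $U$ with $\int(1+b)^{-1}U(db)<\infty$.

\vspace{0.3cm}
For a probability measure $\nu$, this says that $\nu$ is a generalized gamma convolution with Thorin measure $U$. It is convenient to change variables. Let $\sigma$ be $a\delta_0$ plus the image of $U(db)/(1+b)$ under $x=1/(1+b)$. Then $\sigma$ is a finite measure on $[0,1]$, and
\begin{equation}\label{eq:S}
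S(t)=S_\sigma(t):=\int\frac{\sigma(dx)}{1+(t-1)x}.
\end{equation}

A function $f$ on $(0,\infty)$ is {\em hyperbolically completely monotone} (HCM) if, for each $u>0$, $f(uv)f(u/v)$ is a completely monotone function of $v+1/v$. Products of HCM functions are HCM. Examples are $\lambda^\gamma$ for real $\gamma$, the functions $\exp(-c\lambda)$, $\exp(-c/\lambda)$ and $(1+c\lambda)^{-\gamma}$ for $c,\gamma\ge0$, and the lognormal densities \cite{Bond,BB}. The next proposition restates standard facts in our notation.

\begin{proposition}\label{p:family}\leavevmode
\begin{description}
\item[a.] The map $\nu\mapsto(e_1,\sigma)$ is a bijection from $\TT$ onto the pairs in which $e_1>0$ and $\sigma$ is a finite measure on $[0,1]$ with $\sigma(\{1\})<1$. Moreover, $m_j=\int x^j\sigma(dx)$.
\item[b.] For $\nu\in\TT$ the function $A$ is nondecreasing, and $e_0<\infty$ if and only if $A(\infty)>1$.
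\item[c.] The family $\TT$ contains $\mathrm{LDR}_1$, $\mathrm{RDR}_1$, and every MPPP for which $\nu(\{0\})=0$ and $\tilde\nu$ has an HCM density.
\end{description}
\end{proposition}

The proof is in Appendix~\ref{a:family}. Part c covers gamma, lognormal, generalized inverse Gaussian and beta prime abundances. It also covers the log-series and the power law, for which richness is infinite. Membership of $\TT$ thus presupposes neither a minimum abundance nor a finite number of species.

\section{Alternating Bounds on Species Richness}\label{s:bounds}

Let $\nu\in\TT$ and $k\ge1$. There is a unique measure $\sigma_k$ on $[0,1]$ that has the moments $m_0,\ldots,m_{k-1}$ and consists of at most $\lfloor k/2\rfloor$ atoms, together with a possible extra atom at zero when $k$ is odd. It is the Gauss rule of $\sigma$ for even $k$, and the Gauss--Radau rule for odd $k$. It satisfies $\sigma_k(\{1\})<1$. These facts are checked in Appendix~\ref{a:ladder}. Let $\nu_k$ be the member of $\TT$ given by $(e_1,\sigma_k)$, and put
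\[
B_k=e_0(\nu_k)=e_1\int_0^\infty\exp(-w_0u)\prod_i(1+x_iu)^{-w_i/x_i}\,du,
\]
where $\sigma_k=w_0\delta_0+\sum_iw_i\delta_{x_i}$ with $x_i>0$. The value $B_k$ is a function of $e_1,\ldots,e_{k+1}$ alone.

\begin{theorem}\label{t:ladder}
Let $\nu\in\TT$.
\begin{description}
\item[a.] Consider the members of $\TT$ that have the same $e_1,\ldots,e_{k+1}$ as $\nu$. The process $\nu_k$ is one of them. For every $1<t\le\infty$, it minimizes $H(t)$ among them if $k$ is odd, and maximizes $H(t)$ among them if $k$ is even.
\item[b.] We have
\[
B_1\le B_3\le B_5\le\cdots\le e_0\le\cdots\le B_6\le B_4\le B_2,\qquad \lim_{k\to\infty}B_k=e_0 .
\]
In particular, richness is finite if and only if $B_k<\infty$ for some even $k$.
\item[c.] With a fraction read as $\infty$ when its denominator is not positive,
\[
B_1=\frac{e_1^2}{2e_2},\qquad B_2=\frac{e_1^2e_2}{4e_2^2-3e_1e_3}.
\]
\end{description}
\end{theorem}

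We prove Theorem~\ref{t:ladder} in Appendix~\ref{a:ladder}. The bound $B_1$ is Chao1, and $B_2$ is the estimator of $e_0$ in \cite{LL}, each evaluated at the expected counts. The process $\nu_2$ belongs to $\mathrm{LDR}_1$, and $\nu_4$ belongs to $\mathrm{RDR}_1$ when $\sigma$ has more than two support points. The two parametric families of \cite{LL} are therefore extremal in $\TT$. For example, if a gamma model and a lognormal model have the same expected numbers of singletons, doubletons and tripletons, then the gamma model has at least as many unseen species on average.

As an illustration, take $e_1=1$ and $g(t)=t^{-1/2}\exp(2-2\sqrt t)$, so that $e_0=1$. Here $(m_0,m_1,m_2,m_3)=(3/2,1,7/8,13/16)$. To two decimals, $B_1,\ldots,B_4$ are $0.67$, $1.20$, $0.97$ and $1.02$.

\section{Confidence Intervals}\label{s:ci}

Observed counts need not give a moment sequence, so we do not substitute them into $B_k$. We take instead the range of the target over all members that fit the data, as is done for one-sided limits in \cite{Donoho,ML}. For an MPPP $\mu$ and $0<\alpha<1$, let
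\[
d(\mu)=\sup_{k\ge1}\frac{|\sqrt{N_k}-\sqrt{e_k(\mu)}|}{\sqrt k},\qquad z_\alpha=\sqrt{\log(1+2/\alpha)},\qquad \CC=\{\mu\in\TT:d(\mu)\le z_\alpha\}.
\]
Let $I_\alpha(t)$ be the smallest closed subinterval of $[0,\infty]$ containing $H_\mu(t)$ for all $\mu\in\CC$. It is empty if $\CC$ is empty. Our interval for $e_0$ is $I_\alpha=I_\alpha(\infty)$. For point estimation, let $\hat\nu$ be any member of $\TT$ with $d(\hat\nu)\le\inf_{\TT}d+1$.

Call $\nu$ {\em normalized} if $e_1=1$. In all asymptotic statements, $\nu$ is normalized, the data come from $n\nu$, and $n\to\infty$. Thus the community grows, the survey time is fixed, and $n$ is the expected number of singletons. The procedures do not use $n$. Their accuracy is described by
\begin{equation}\label{eq:W}
W(\kappa)=\int_1^\infty g(t)\exp(-\kappa/\sqrt t)\,dt .
\end{equation}
This is a smoothed count of the species still unseen at time $\kappa^2$. It decreases to zero as $\kappa\to\infty$ whenever $e_0<\infty$.

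\begin{theorem}\label{t:ci}\leavevmode
\begin{description}
\item[a.] For every $\nu\in\TT$, with $P_\nu$-probability at least $1-\alpha$, $H(t)\in I_\alpha(t)$ for all $1<t\le\infty$.
\item[b.] Let $\nu\in\TT$ be normalized. If $e_0<\infty$, then
\[
\sup_{y\in I_\alpha}\Big|\frac yn-e_0\Big|=O_P\Big(W\Big(\frac{\log n}{12}\Big)\Big).
\]
If $e_0=\infty$, then $n^{-1}\inf I_\alpha\to\infty$ in probability.
\item[c.] If $\nu$ is a fixed normalized MPPP outside $\TT$, then $\CC$ is empty with probability tending to one.
\end{description}
\end{theorem}

The proof is in Appendix~\ref{a:ci}. Part b shows that the obstruction of \cite{ML} is absent in $\TT$. Part c shows that the assumption can be tested. An interval for $E(D)$ is obtained by adding a Poisson interval for $\psi(1)$ based on $N_+$. The extra length is $O_P(\sqrt n)$, which does not affect any rate in this paper.

\section{Minimax Rates}\label{s:minimax}

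Let $\TT(M)$ be the set of normalized members of $\TT$ with $2e_2/e_1\le M$. Let $\TT(M,\beta)$ be the subset on which $g(t)\le Mt^{-1-\beta}$ for all $t\ge1$. Gamma abundances with shape $\beta$ give this order of decay.

\begin{theorem}\label{t:minimax}\leavevmode
\begin{description}
\item[a.] Let $\beta>0$ and $M\ge2^{1+\beta}$. The minimax rate for $e_0$ over $\TT(M,\beta)$ is $(\log n)^{-2\beta}$. More precisely,
\[
e_0(\hat\nu)/n-e_0=O_P\big((\log n)^{-2\beta}\big)
\]
uniformly over $\TT(M,\beta)$, and there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\hat e}\ \sup_{\nu\in\TT(M,\beta)}P_{n\nu}\big(|\hat e/n-e_0|\ge c(\log n)^{-2\beta}\big)\ge\frac12,
\]
where the infimum is over all estimators.
\item[b.] Let $M>0$ and $2\le t_n<\infty$. There are estimators $\hat H$ with $\hat H/(nH(t_n))\to1$ in probability, uniformly over $\TT(M)$, if and only if $t_n=o(\log^2n)$. In that case $H_{\hat\nu}(t_n)$ is such an estimator.
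\end{description}
\end{theorem}

The proof is in Appendix~\ref{a:minimax}. The estimator $\hat\nu$ uses neither $M$ nor $\beta$. Part b includes communities with infinite richness.

\section{Shortest Interval at a Given Community}\label{s:local}

A minimax rate describes the worst community in a class. We now use a benchmark attached to a single community, in the spirit of \cite{CLX}. Fix $0<\alpha<1/4$. An interval $I\subseteq[0,\infty]$ computed from $\tilde N$ is {\em honest} if $P_\mu(e_0(\mu)\in I)\ge1-\alpha$ for all $\mu\in\TT$. Write $|I|$ for its length. For normalized $\nu\in\TT$ with $e_0<\infty$, define
\[
L_n(\nu)=\inf\big\{y:\ P_{n\nu}(|I|\le ny)\ge1/2\ \text{ for some honest } I\big\}.
\]
This is the smallest median length, divided by $n$, of an honest interval. The competing interval may be designed with knowledge of $\nu$ and $n$.

\begin{theorem}\label{t:local}\leavevmode
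\begin{description}
\item[a.] Let $\nu\in\TT$ be normalized with $e_0<\infty$, and let $k=2\lceil\log n\rceil$. Every honest interval contains $[nB_{k+1},nB_k]$ with $P_{n\nu}$-probability at least $1-2\alpha-o(1)$, where the $o(1)$ term does not depend on the interval. Hence $L_n(\nu)\ge B_k-B_{k+1}$ for large $n$.
\item[b.] There is an honest interval $I^*\subseteq I_{\alpha/3}$, depending on neither $\nu$ nor $n$, such that for every normalized $\nu\in\TT$ with $e_0<\infty$,
\[
P_{n\nu}\big(|I^*|/n\le2L_{n'}(\nu)\big)\to1,\qquad n'=n/\log^4n .
\]
\end{description}
\end{theorem}

We prove Theorem~\ref{t:local} in Appendix~\ref{a:local}. It requires no regularity of $\sigma$. The next theorem evaluates the benchmark for two types of community.

\begin{theorem}\label{t:rates}
Let $\nu\in\TT$ be normalized with $e_0<\infty$.
\begin{description}
\item[a.] Suppose that $\sigma$ dominates a positive multiple of Lebesgue measure on $[0,x_0]$ for some $x_0>0$. There are constants $c,C>0$ such that, for large $n$,
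\[
c\,W(C\log n)\le L_n(\nu)\le C\,W\Big(\frac{\log n}{12}\Big).
\]
\item[b.] Suppose that $\sigma$ consists of finitely many atoms in $(0,1]$, and let $\beta=A(\infty)-1>0$. Then $L_n(\nu)\asymp r_n$ and $|I_\alpha|/n=O_P(r_n)$, where
\[
r_n=\begin{cases}n^{-\beta/2}&(\beta<1)\\ n^{-1/2}\log n&(\beta=1)\\ n^{-1/2}&(\beta>1).\end{cases}
\]
\end{description}
\end{theorem}

The proof is in Appendix~\ref{a:rates}. Part b applies to every member of $\mathrm{LDR}_1$ or $\mathrm{RDR}_1$ with finite richness, except the one in which all species have the same rate.

\section{Examples}\label{s:ex}

In the first example, $\tilde\nu$ is proportional to a gamma density with shape $\beta>0$. Then $S(t)=(1+\beta)/(t+b)$ for some $b>0$, and Theorem~\ref{t:rates}b applies. When $\beta>1$, the interval $I_\alpha$ attains the parametric rate although it is honest over all of $\TT$. When $\beta\le1$, no honest interval attains that rate.

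In the second example, $\tilde\nu$ is proportional to an inverse Gaussian density. Then
\begin{equation}\label{eq:IG}
-\log L_n(\nu)\asymp\sqrt{\log n}.
\end{equation}

In the third example, $\tilde\nu$ is proportional to a lognormal density whose logarithm has variance $\varsigma^2$. Then
\begin{equation}\label{eq:LN}
L_n(\nu)=\exp\Big(-\frac{2+o(1)}{\varsigma^2}(\log\log n)^2\Big).
\end{equation}

Equations \eqref{eq:IG} and \eqref{eq:LN} are derived in Appendix~\ref{a:ex}. By Theorem~\ref{t:ci}b, $I_\alpha$ attains both in the sense displayed. Both rates are faster than any power of $\log n$ and slower than any power of $n$. A lognormal or inverse Gaussian interval whose normalized length is of order $n^{-1/2}$ therefore cannot be honest over $\TT$.

\section{Discussion}\label{s:disc}

The Thorin family lies between the parametric models and the class of all Poisson mixtures. It contains the standard abundance models, and richness can still be bounded from both sides within it. The derivative ratio explains why. The reciprocal of the ratio is linear in $\sigma$, and the FoF gives the moments of $\sigma$.

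The upper limit rests on the assumption $\nu\in\TT$. The family is not closed under pooling of communities. A small addition of very rare species can take $\nu$ out of $\TT$ without being detected in a given survey, since Theorem~\ref{t:ci}c concerns only fixed departures. By \cite{ML}, some assumption that excludes such additions is unavoidable.

We have not tried to make the constants small, and we give no algorithm for the endpoints. The interval $I^*$, in particular, is a theoretical construction. Efficient computation is open, as is the removal of the factor $\log^4n$ in Theorem~\ref{t:local}b.

\appendix

\section{Proof of Proposition~\ref{p:family}}\label{a:family}

Expanding \eqref{eq:S} at $t=1-s$ shows that the $m_j$ are the moments of $\sigma$. Hence $\nu$ determines $\sigma$. Conversely, $(e_1,\sigma)$ determines $\psi^{(1)}$, and so $\nu$.

The function $t/(1-x+tx)$ is nondecreasing in $t$ for $x\in[0,1]$. Therefore $A$ is nondecreasing, and $A(t)\to\sigma(\{1\})$ as $t\downarrow0$. Since $g(t)=\exp(-\int_1^tA(v)v^{-1}dv)$, the function $g$ is integrable at zero exactly when $\sigma(\{1\})<1$. It is integrable at infinity exactly when $A(\infty)>1$. This proves b.

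Now let $(e_1,\sigma)$ be any pair as in a, and put $g(t)=\exp(-\int_1^tS_\sigma)$. The function $S_\sigma$ is completely monotone. By induction from $g^{(1)}=-S_\sigma g$, so is $g$. Thus $e_1g$ is the Laplace transform of a measure $\nu$. It defines an MPPP because $g$ is integrable at zero. This completes a.

The families $\mathrm{LDR}_1$ and $\mathrm{RDR}_1$ lie in $\TT$ by their definitions. Suppose that $\tilde\nu$ has an HCM density $f$ and $\nu(\{0\})=0$. For $\epsilon>0$, the function $\lambda\exp(-\epsilon\lambda)f(\lambda)$ is HCM and integrable. An HCM probability density is a generalized gamma convolution \cite[Theorem 5.1.2]{Bond}, so $S(t+\epsilon)$ is a Stieltjes function of $t$. Finite pointwise limits of Stieltjes functions are Stieltjes \cite[Theorem 2.2]{SSV}. Letting $\epsilon\to0$ proves c.

\section{Stability of Extrapolation}\label{a:stable}

From here on, a bar marks the quantities of a second member $\bar\nu$ of $\TT$. The positive constants $c$ and $C$ may change from line to line.

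\begin{lemma}\label{l:stable}
Let $\nu,\bar\nu\in\TT$ be normalized, with $m_0\le M$. Let $k\ge4$ be an integer and $K\ge0$. Suppose that
\begin{equation}\label{eq:close}
\Big|\int p\,d(\bar\sigma-\sigma)\Big|\le K\exp(-3k)\max_{[0,1]}|p|
\end{equation}
for every real polynomial $p$ of degree less than $k$.
\begin{description}
\item[a.] There is $C=C(K,M)$ such that, for $1\le t\le k^2/4$,
\[
|\bar g(t)-g(t)|\le C\exp(-2k/\sqrt t)\,g(\max\{1,t/2\}).
\]
\item[b.] If $A(t_*)\ge1+2\delta$ for some $t_*>1$ and $\delta>0$, then $|\bar e_0-e_0|\le CW(k)$ for $k\ge k_0$. Here $C$ and $k_0$ depend only on $K,M,t_*$ and $\delta$.
\end{description}
\end{lemma}

\begin{proof}
Let $1<t\le k^2/4$ and $y=1+(t-1)x$, so that $y\in[1,t]$. With $T_k$ the Chebyshev polynomial, put
\[
R(y)=T_k\Big(\frac{t+1-2y}{t-1}\Big)\Big/T_k\Big(\frac{t+1}{t-1}\Big).
\]
Then $R(0)=1$, and on $[1,t]$,
\[
|R|\le2\Big(\frac{\sqrt t-1}{\sqrt t+1}\Big)^k\le2\exp(-2k/\sqrt t)\le2\exp(-4)<\frac13 .
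\]
The function $p=(1-R(y))/y$ is a polynomial in $x$ of degree $k-1$, bounded by $2$ on $[0,1]$. Since $1/y=p+R/y$,
\[
|\bar S(t)-S(t)|\le2K\exp(-3k)+2\exp(-2k/\sqrt t)\,(S(t)+\bar S(t)).
\]
Using $S+\bar S\le2S+|\bar S-S|$, we obtain
\begin{equation}\label{eq:dS}
|\bar S(t)-S(t)|\le3K\exp(-3k)+6\exp(-2k/\sqrt t)\,S(t).
\end{equation}

For $1\le v\le t$ we have $S(v)\le A(t)/v\le A(t)kv^{-3/2}/2$. The derivative of $\exp(-2k/\sqrt v)$ is $kv^{-3/2}\exp(-2k/\sqrt v)$. Also $3t\exp(-3k)\le\exp(-2k)$. Integrating \eqref{eq:dS} therefore gives
\[
|\log(\bar g(t)/g(t))|\le(3A(t)+K)\exp(-2k/\sqrt t)\le A(t)/4+K .
\]
From $|\exp(u)-1|\le|u|\exp(|u|)$ it follows that
\[
|\bar g(t)-g(t)|\le C\exp(-2k/\sqrt t)\,g(t)\exp(A(t)/2).
\]
If $t\ge2$, then $\int_{t/2}^tS\ge A(t)/2$ because $S$ is nonincreasing, so $g(t)\exp(A(t)/2)\le g(t/2)$. If $t\le2$, the same product is at most $\exp(M)$. This proves a.

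For b, put $T=k^2/4$. Since $g\ge\exp(-M)$ on $[1,2]$, we have
\begin{equation}\label{eq:Wlow}
W(k)\ge\exp(-M-k).
\end{equation}
Part a, with the substitution $t=2v$ on $[2,T]$, now gives $\int_1^T|\bar g-g|\le CW(k)$. For large $k$ we have $T\ge t_*$, and $\bar A(t_*)\ge1+\delta$ by \eqref{eq:dS}. Both $A$ and $\bar A$ are then at least $1+\delta$ on $[T,\infty)$. Hence
\[
\int_T^\infty(g+\bar g)\le\frac{T(g(T)+\bar g(T))}{\delta}\le CTg(T/2)\le4C\int_{T/4}^{T/2}g\le4C\exp(4)\,W(k).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{t:ladder}}\label{a:ladder}

Put $r=\lfloor k/2\rfloor$. A finite measure on $[0,1]$ with more than $r$ support points has a Gauss rule, which has $r$ nodes in $(0,1)$, has positive weights, and is exact for polynomials of degree less than $2r$ \cite{GM}.

If $\sigma$ already has the form required of $\sigma_k$, take $\sigma_k=\sigma$. Otherwise, for even $k$, take the Gauss rule of $\sigma$. For odd $k$, take the Gauss rule of $x\sigma(dx)$, divide each weight by its node $x_i$, and place at zero the weight that makes the total mass $m_0$. This rule is exact up to degree $2r$. Applying it to $\prod_i(x-x_i)^2$ shows that the weight at zero is nonnegative. In every case $\sigma_k(\{1\})<1$.

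Fix $t>1$ and let $\zeta=-1/(t-1)$. For any polynomial $\Pi$ with $\Pi(\zeta)\ne0$,
\begin{equation}\label{eq:herm}
\frac1{1+(t-1)x}=p_t(x)+\frac{\Pi(x)}{\Pi(\zeta)(1+(t-1)x)},\qquad p_t(x)=\frac{\zeta}{\Pi(\zeta)}\,\frac{\Pi(x)-\Pi(\zeta)}{x-\zeta}.
\end{equation}
Choose $\Pi(x)=x^{k-2r}\prod_{i=1}^r(x-x_i)^2$, with $x_i\in[0,1]$ such that $\Pi$ vanishes on the support of $\sigma_k$. Then $p_t$ is a polynomial of degree less than $k$. For any measure $\tau$ on $[0,1]$ with moments $m_0,\ldots,m_{k-1}$, we get
\begin{equation}\label{eq:sign}
(-1)^k\big(S_\tau(t)-S_{\sigma_k}(t)\big)=\frac1{|\Pi(\zeta)|}\int\frac{\Pi(x)}{1+(t-1)x}\,\tau(dx)\ge0 .
\end{equation}
Applying this to two candidates for $\sigma_k$, in both orders, proves uniqueness.

Since $H(t)=e_1\int_1^t\exp(-\int_1^vS)\,dv$, inequality \eqref{eq:sign} proves a. The inequalities in b follow by comparing $\nu_k$ with $\nu$ and with $\nu_{k+2}$. For the limit, normalize $\nu$ and apply Lemma~\ref{l:stable} with $\bar\nu=\nu_k$ and $K=0$. If $e_0<\infty$, then Proposition~\ref{p:family}b supplies $t_*$ and $\delta$, and $|B_k-e_0|\le CW(k)\to0$. If $e_0=\infty$, then part a of the lemma and Fatou's lemma give $B_k\to\infty$.

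Part c is immediate if $\sigma=0$. Otherwise $\sigma_1=m_0\delta_0$ and $\sigma_2=m_0\delta_{m_1/m_0}$. Thus $B_1=e_1/m_0$, while $B_2=e_1m_0/(m_0^2-m_1)$ if $m_0^2>m_1$ and $B_2=\infty$ if not. Now substitute \eqref{eq:m01}.

\section{Proof of Theorem~\ref{t:ci}}\label{a:ci}

Let $N$ be Poisson with mean $m$. The Chernoff bounds and the inequality $x\log(x/m)-x+m\ge(\sqrt x-\sqrt m)^2$ give
\begin{equation}\label{eq:chern}
P(|\sqrt N-\sqrt m|>z)\le2\exp(-z^2).
\end{equation}
Therefore, for every MPPP $\mu$ and every $z>0$,
\begin{equation}\label{eq:d}
P_\mu(d(\mu)>z)\le2\sum_{k\ge1}\exp(-kz^2)=\frac2{\exp(z^2)-1}.
\end{equation}
The right side equals $\alpha$ at $z=z_\alpha$, which proves a.

\begin{lemma}\label{l:data}
Let $\nu\in\TT(M)$ and $\mu\in\TT$, and suppose that $d(\mu)+d(n\nu)\le z$. Put $\bar\nu=\mu/e_1(\mu)$. For $n\ge n_0$,
\[
|e_1(\mu)/n-1|\le Cn^{-1/2},\qquad|\bar m_j-m_j|\le C3^jn^{-1/2}\quad(j\ge0),
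\]
and \eqref{eq:close} holds with $k=\lceil(\log n)/12\rceil$. The constants $n_0$, $C$ and $K$ depend only on $M$ and $z$.
\end{lemma}

\begin{proof}
The hypothesis gives $|e_i(\mu)-ne_i|\le2z\sqrt{ine_i}+z^2i$ for $i\ge1$. Since $m_j\le M$, \eqref{eq:G} shows that the coefficients of $G$ are bounded by those of $(1-s)^{-M}$, which grow at most polynomially. For complex $|s|\le1/2$ it follows that
\[
|e_1(\mu)\bar G(s)-nG(s)|\le\sum_{i\ge1}i2^{1-i}|e_i(\mu)-ne_i|\le C\sqrt n .
\]
Setting $s=0$ gives the first claim. On the same disc $2^{-M}\le|G|\le2^M$, so $|\log(\bar G/G)|\le Cn^{-1/2}$ for large $n$. Cauchy's estimate and \eqref{eq:G} give $|\bar m_j-m_j|\le C(j+1)2^{j+1}n^{-1/2}$, and hence the second claim.

Let $p$ have degree less than $k$, with $|p|\le1$ on $[0,1]$. Bernstein's inequality for the growth of a polynomial off an interval gives $|p|\le(9+\sqrt{82})^k\le\exp(3k)$ on the circle $|x|=4$. The coefficient of $x^j$ in $p$ is thus at most $\exp(3k)4^{-j}$ in modulus, and $|\int p\,d(\bar\sigma-\sigma)|\le C\exp(3k)n^{-1/2}$. Finally, $n^{-1/2}\le\exp(6-6k)$.
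\end{proof}

By \eqref{eq:d}, $d(n\nu)=O_P(1)$ uniformly in $\nu$. So Lemma~\ref{l:data} applies to $\hat\nu$ and to all $\mu\in\CC$ at once, on an event whose probability is as close to one as we wish when $z$ is large.

If $e_0<\infty$, Lemma~\ref{l:stable}b gives $|\bar e_0-e_0|\le CW(k)$ on this event. We have $e_0(\mu)=e_1(\mu)\bar e_0$, and $n^{-1/2}\le CW(k)$ by \eqref{eq:Wlow}. Therefore
\begin{equation}\label{eq:upper}
|e_0(\mu)/n-e_0|\le CW(k)\le CW((\log n)/12).
\end{equation}
If $e_0=\infty$, Lemma~\ref{l:stable}a gives $e_0(\mu)/n\ge H(t)-o(1)$ for each fixed $t$, uniformly in $\mu$. This proves b.

For c, suppose that the $m_j$ of $\nu$ were the moments of a measure $\sigma$ on $[0,1]$. Then $S=S_\sigma$ near $t=1$, and hence on $(0,\infty)$ by analyticity, so that $\nu\in\TT$. By Hausdorff's moment theorem there are therefore $j$ and $\ell$ with $\sum_i(-1)^i\binom\ell im_{j+i}<0$. The left side is a continuous function of finitely many $e_i$, and it is nonnegative on $\TT$. For each fixed $i$, $\sup_{\mu\in\CC}|e_i(\mu)/n-e_i|\to0$ in probability. Hence $\CC$ is empty with probability tending to one.

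\section{Members That a Survey Cannot Distinguish}\label{a:damp}

Put $h^2(\nu,\mu)=\sum_{k\ge1}(\sqrt{e_k(\nu)}-\sqrt{e_k(\mu)})^2$. The Hellinger affinity of $P_\nu$ and $P_\mu$ is $\exp(-h^2/2)$, so their total variation distance is at most $h$. Also $h^2\le\sum_k|e_k(\nu)-e_k(\mu)|$.

Under $P_{n\nu}$, an honest interval contains both $ne_0(\nu)$ and $ne_0(\mu)$ with probability at least $1-2\alpha-h(n\nu,n\mu)$. Hence, for $\mu\in\TT$,
\begin{equation}\label{eq:two}
h(n\nu,n\mu)<\tfrac12-2\alpha\quad\Longrightarrow\quad L_n(\nu)\ge|e_0(\mu)-e_0(\nu)|.
\end{equation}

\begin{lemma}\label{l:coef}
Let $\nu,\bar\nu\in\TT$ and $1\le J\le\infty$. Put $\eta=|\log(\bar e_1/e_1)|+\sum_{j<J}|\bar m_j-m_j|$. Then
\[
\sum_{k=1}^J|\bar e_k-e_k|\le(\exp(\eta)-1)\,\psi(1).
\]
\end{lemma}

\begin{proof}
Assume $\eta<\infty$, and write
\[
\frac{\bar e_1}{e_1}\exp\Big(\sum_{j<J}\frac{(\bar m_j-m_j)s^{j+1}}{j+1}\Big)=1+\sum_{i\ge0}a_is^i .
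\]
Then $\sum_i|a_i|\le\exp(\eta)-1$. Comparing coefficients in \eqref{eq:G} gives $k(\bar e_k-e_k)=\sum_{i<k}a_i(k-i)e_{k-i}$ for $k\le J$. Divide by $k$, take absolute values, and sum over $k$.
\end{proof}

The next lemma is the damping step. It makes a moment-matched alternative statistically invisible, and at the same time increases its effect on the future of the curve.

\begin{lemma}\label{l:damp}
Let $\nu\in\TT$ be normalized and let $\ell\ge1$ be an integer. Let $\tau$ be a measure on $[0,1]$ with the same moments of order less than $2\ell$ as $\sigma$. Then
\[
\bar\sigma=\big(1-(1-x)^\ell\big)\sigma+(1-x)^\ell\tau
\]
defines a normalized $\bar\nu\in\TT$ with $\bar m_0=m_0$, and
\begin{align}
\bar S(t)-S(t)&=\Big(\frac t{t-1}\Big)^\ell\big(S_\tau(t)-S(t)\big),\qquad(t>1),\label{eq:amp}\\
h^2(n\nu,n\bar\nu)&\le n\psi(1)\big(\exp(8m_04^{-\ell})-1\big).\label{eq:h}
\end{align}
If $\ell=\lceil\log n\rceil$, and $m_0$ and $\psi(1)$ stay bounded, the right side of \eqref{eq:h} tends to zero.
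\end{lemma}

\begin{proof}
The measure $\bar\sigma$ is nonnegative and $\bar\sigma(\{1\})=\sigma(\{1\})<1$. We have $\bar\sigma-\sigma=(1-x)^\ell(\tau-\sigma)$. The function
\[
\frac{(1-x)^\ell-(t/(t-1))^\ell}{1+(t-1)x}
\]
is a polynomial in $x$ of degree less than $\ell$. Its integral against $\tau-\sigma$ vanishes, which is \eqref{eq:amp}. Next, $\bar m_j=m_j$ for $j<\ell$, and
\[
\sum_{j\ge\ell}|\bar m_j-m_j|\le\int x^\ell(1-x)^{\ell-1}\,d(\sigma+\tau)\le2m_04^{1-\ell}.
\]
Lemma~\ref{l:coef} with $J=\infty$ gives \eqref{eq:h}. The last claim holds because $\log4>1$.
\end{proof}

\section{Proof of Theorem~\ref{t:minimax}}\label{a:minimax}

{\em Upper bounds.} Let $\nu\in\TT(M,\beta)$ and $t_*=M^{2/\beta}$. Since $A$ is nondecreasing,
\[
t_*^{-A(t_*)}\le g(t_*)\le Mt_*^{-1-\beta}=t_*^{-1-\beta/2}.
\]
Thus $A(t_*)\ge1+\beta/2$. Also $e_0\le M/\beta$. Hence \eqref{eq:upper} holds for $\mu=\hat\nu$ with constants that are uniform over the class. The upper bound in a follows from
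\[
W(k)\le M\int_0^\infty t^{-1-\beta}\exp(-k/\sqrt t)\,dt=2M\Gamma(2\beta)k^{-2\beta}.
\]

For $\nu\in\TT(M)$ and $2\le t\le k^2/4$, Lemma~\ref{l:stable}a gives
\[
|\bar H(t)-H(t)|\le C\exp(-2k/\sqrt t)\,(1+2H(t)).
\]
Here $H(t)\ge\exp(-M)$. Together with Lemma~\ref{l:data}, this proves sufficiency in b.

\vspace{0.2cm}\noindent
{\em Lower bounds.} Now let $k=2\lceil\log n\rceil$ and $x_i=\sin^2(i\pi/(2k))$ for $0\le i\le k$. Give $x_i$ the weight $k^{-2}$, halved when $i=0$ or $i=k$. Let $\tau_{\rm e}$ and $\tau_{\rm o}$ be the measures formed by the even and the odd indices.

For $w=\cosh\eta$, the product $\sinh\eta\,\sinh k\eta$ is a polynomial in $w$ of degree $k+1$, with simple zeros at $\cos(i\pi/k)$. Its partial fraction expansion is
\[
\frac k{\sinh\eta\,\sinh k\eta}=\sideset{}{''}\sum_{i=0}^k\frac{(-1)^i}{w-\cos(i\pi/k)},
\]
where the two end terms are halved. The left side is $O(w^{-k-1})$ at infinity. Therefore $\tau_{\rm e}$ and $\tau_{\rm o}$ have the same moments of order less than $k$. Each has mass $1/(2k)$. Put $u=t-1>0$ and $w=1+2/u$, so that $0<\eta\le2/\sqrt u$. Since $1+ux_i=u(w-\cos(i\pi/k))/2$,
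\[
S_{\tau_{\rm e}}(t)-S_{\tau_{\rm o}}(t)=\frac2{ku\sinh\eta\,\sinh k\eta}>0 .
\]
Fix $0<\epsilon\le1$, and let constants depend on $\epsilon$. For $u\ge\epsilon k^2/4$ we have $k\eta\le4/\sqrt\epsilon$. Then $\sinh\eta\,\sinh k\eta\le Ck/u$, and the last difference is at least $c/k^2$.

Take a base measure $\sigma_0=b\,\delta_{1/2}$ with $b\ge0$ fixed. Its function $g$ is $g_0(t)=((1+t)/2)^{-2b}$. Apply Lemma~\ref{l:damp} with $\sigma=\sigma_0+\tau_{\rm o}$, $\tau=\sigma_0+\tau_{\rm e}$ and $\ell=k/2$. Here $m_0=b+1/(2k)$ and $G(s)\le2^{2b}(1-s)^{-1/(2k)}$ for $0\le s<1$, so $\psi(1)=\int_0^1G$ is bounded. Thus the total variation distance between $P_{n\nu}$ and $P_{n\bar\nu}$ tends to zero. By \eqref{eq:amp},
\begin{equation}\label{eq:sep}
\bar g(t)\le g(t)\le g_0(t)\quad(t\ge1),\qquad \bar g(t)\le(1-c)g(t)\quad(t\ge1+\epsilon k^2/2).
\end{equation}
We have $x_i\ge i^2/k^2$, and $\log(1+ux)/x$ decreases in $x$. For $0\le u\le k^2$ it follows that
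\begin{equation}\label{eq:base}
\log\frac{g_0(t)}{g(t)}=\sum_{i\ {\rm odd}}\frac{\log(1+ux_i)}{k^2x_i}\le\sum_{i\ge1}\frac{\log(1+i^2)}{i^2}<\infty .
\end{equation}

For a, take $b=(1+\beta)/2$ and $\epsilon=1$. Both members lie in $\TT(M,\beta)$. By \eqref{eq:sep} and \eqref{eq:base},
\[
e_0-\bar e_0\ge c\int_{1+k^2/2}^{1+k^2}g_0(t)\,dt\ge ck^{-2\beta}.
\]
Under one of the two members, any estimator errs by at least half of this difference with probability at least $1/2-o(1)$.

For b, suppose that $t_n$ is not $o(\log^2n)$. For some $\epsilon$, we have $t_n\ge1+\epsilon k^2$ along a subsequence. Take $b=0$, so that both members lie in $\TT(M)$ for large $n$. By \eqref{eq:base}, $c\le g\le1$ on $[1,1+\epsilon k^2]$. Hence the range $t\ge1+\epsilon k^2/2$ carries at least a fixed fraction of $H(t_n)$. Then \eqref{eq:sep} gives $\bar H(t_n)\le(1-c)H(t_n)$. No estimator can have vanishing relative error under both members.

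\section{Proof of Theorem~\ref{t:local}}\label{a:local}

For a, apply Lemma~\ref{l:damp} with $\ell=k/2$, once with $\tau=\sigma_k$ and once with $\tau=\sigma_{k+1}$. By \eqref{eq:sign} and \eqref{eq:amp}, the first choice gives $\bar S\le S_{\sigma_k}$ on $(1,\infty)$, so that $\bar e_0\ge B_k$. The second gives $\bar e_0\le B_{k+1}$. In both cases $h(n\nu,n\bar\nu)\to0$. An honest interval therefore contains both values $n\bar e_0$ with $P_{n\nu}$-probability at least $1-2\alpha-o(1)$.

For b we use a mixture likelihood ratio, as in \cite{Robbins}, and a bracketing argument, as in \cite{WS}. The property of $\TT$ that makes this work is its small entropy. Let $\TT_J=\{\mu\in\TT:e_1(\mu)\ge1,\ \psi_\mu(1)\le J\}$.

\begin{lemma}\label{l:net}
There are absolute constants $J_0\ge2$ and $C$ with the following property. For each integer $J\ge J_0$ there is a finite set $\NN_J$ of nonnegative sequences supported on $\{1,\ldots,J\}$, with $\log|\NN_J|\le C\log^3J$, such that every $\mu\in\TT_J$ has an $f\in\NN_J$ satisfying
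\[
e_k(\mu)\le f_k\quad(1\le k\le J),\qquad\sum_{k=1}^J(f_k-e_k(\mu))\le1 .
\]
\end{lemma}

\begin{proof}
Members of $\TT_J$ have $m_0\le2J$. Let $r=\lceil10\log_2J\rceil$. Partition $[0,1]$ into $V_i=[1-2^{-i},1-2^{-i-1})$ for $0\le i<r$, and $V_r=[1-2^{-r},1]$.

For $i<r$, let $c_i$ be the midpoint of $V_i$ and put $y_i=(x-c_i)/(1-c_i)$. Then $|y_i|\le1/3$ on $V_i$. As a polynomial in $y_i$, $x^j$ has nonnegative coefficients with sum one. Dropping the terms of degree at least $r$ changes it by at most $3^{-r}$ on $V_i$. On $V_r$ we have $|x^j-1|\le J2^{-r}$ for $j<J$. Hence each $m_j$ with $j<J$ is within $2J^{-8}$ of a fixed linear combination, with coefficients in $[0,1]$, of the $r^2+1$ numbers
\[
\int_{V_i}y_i^l\,d\sigma\quad(0\le i,l<r),\qquad\sigma(V_r).
\]

These numbers and $e_1$ lie in $[-2J,2J]$. Group the members of $\TT_J$ by rounding all of them down to multiples of $J^{-8}$. There are at most $\exp(C\log^3J)$ groups. For two members of a group, the quantity $\eta$ of Lemma~\ref{l:coef} is at most $J^{-8}+(r^2+5)J^{-7}$, which is below $J^{-3}$ for large $J$. Their values of $e_k$, $k\le J$, therefore differ by at most $2J^{-2}$. Let $f_k$ be the supremum of $e_k$ over the group.
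\end{proof}

For $f\in\NN_J$, let $P_f$ be the law of independent Poisson counts with means $f_k$, and extend $h$ to such sequences. Define
\[
Q=\sum_{J\ge J_0}\frac1{J^2|\NN_J|}\sum_{f\in\NN_J}P_f ,
\]
which has total mass at most one. Let $\CC^*$ be the set of $\mu\in\TT$ such that
\[
d(\mu)\le z_{\alpha/3},\qquad\big|\sqrt{N_+}-\sqrt{\psi_\mu(1)}\big|\le z_{\alpha/3},\qquad P_\mu(\tilde N)\ge\frac\alpha3\,Q(\tilde N).
\]
Here $P_\mu(\tilde N)$ is the mass of the observed FoF. Let $I^*$ be the smallest closed interval containing $e_0(\mu)$ for all $\mu\in\CC^*$. Under $P_\mu$, each condition fails with probability at most $\alpha/3$. This follows from \eqref{eq:d} and \eqref{eq:chern} for the first two, and by summing over outcomes for the third. So $I^*$ is honest, and clearly $I^*\subseteq I_{\alpha/3}$.

Fix a normalized $\nu\in\TT$ with $e_0<\infty$. Since $A(0+)<1$, there is $0<\gamma\le1$ with $\psi(t)\le Ct^\gamma$ on $[0,1]$. The identity $\psi(t)=\sum_{k\ge1}e_k(1-(1-t)^k)$ gives $\sum_{k>J}e_k\le2\psi(1/J)$. Take $J=\lceil n^{2/\gamma}\rceil$. The following events have $P_{n\nu}$-probability tending to one:
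\begin{description}
\item[(i)] $N_k=0$ for all $k>J$;
\item[(ii)] $\CC^*\cup\{n\nu\}\subseteq\TT_J$;
\item[(iii)] $P_f(\tilde N)\le(J|\NN_J|)^2\exp(-h^2(f,n\nu))\,P_{n\nu}(\tilde N)$ for all $f\in\NN_J$.
\end{description}
For (i), note that $n\sum_{k>J}e_k\to0$. For large $n$, (ii) holds whenever $N_1\ge n/2$ and $N_+\le2n\psi(1)$. For (iii), the mean of $(P_f(\tilde N)/P_{n\nu}(\tilde N))^{1/2}$ is $\exp(-h^2(f,n\nu)/2)$. Markov's inequality and a union bound show that (iii) fails with probability at most $1/J$.

Assume (i)--(iii). For $\mu\in\TT_J$, take $f$ from Lemma~\ref{l:net} and put $R_\mu=\sum_{k>J}e_k(\mu)$. The Poisson likelihood gives
\[
P_\mu(\tilde N)\le\exp(1-R_\mu)\,P_f(\tilde N).
\]
With $\mu=n\nu$, this shows that $Q(\tilde N)\ge P_{n\nu}(\tilde N)/(3J^2|\NN_J|)$. For $\mu\in\CC^*$ we then have
\[
\frac\alpha{9J^2|\NN_J|}\le\frac{P_\mu(\tilde N)}{P_{n\nu}(\tilde N)}\le(J|\NN_J|)^2\exp\big(1-R_\mu-h^2(f,n\nu)\big).
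\]
Thus $R_\mu+h^2(f,n\nu)\le C\log^3n$. Since $h^2(\mu,f)\le1+R_\mu$, we get $h^2(\mu,n\nu)\le C\log^3n$. By scaling,
\[
h^2\big(n'\nu,\,n'(\mu/n)\big)=\frac{n'}n\,h^2(n\nu,\mu)\le\frac C{\log n}.
\]
For large $n$, \eqref{eq:two} gives $|e_0(\mu)/n-e_0|\le L_{n'}(\nu)$ for all $\mu\in\CC^*$. This proves b.

\section{Proof of Theorem~\ref{t:rates}}\label{a:rates}

{\em Part a.} The upper bound follows from Theorem~\ref{t:ci}. For the lower bound, suppose that $\sigma(dx)\ge c_0\,dx$ on $[0,x_0]$, and let $k=2\lceil\log n\rceil$. The shifted Legendre polynomial
\[
\phi_k(y)=\frac1{k!}\frac{d^k}{dy^k}\big[y^k(1-y)^k\big]
\]
is bounded by one on $[0,1]$ and is orthogonal there to all polynomials of lower degree. Hence $\tau=\sigma+c_0\phi_k(x/x_0)\mathbf 1\{x\le x_0\}\,dx$ is a nonnegative measure with the same moments of order less than $k$ as $\sigma$. With $v=(t-1)x_0$, integration by parts gives
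\[
S_\tau(t)-S(t)=c_0x_0\int_0^1\Big(\frac{vy(1-y)}{1+vy}\Big)^k\frac{dy}{1+vy}\ge0 .
\]

Suppose that $v\ge16$ and $v^{-1/2}\le y\le2v^{-1/2}$. Then
\[
\frac{vy}{1+vy}\ge\exp(-1/\sqrt v),\qquad1-y\ge\exp(-4/\sqrt v),\qquad1+vy\le3\sqrt v .
\]
So the integral is at least $\exp(-5k/\sqrt v)/(3v)$.

Take $\bar\nu$ from Lemma~\ref{l:damp} with $\ell=k/2$. Then $\bar S\ge S_\tau\ge S$ on $(1,\infty)$. Put $t_1=2+32/x_0$ and $\kappa=10k/\sqrt{x_0}$. For $t\ge t_1$, integration over $[t/2,t]$ gives $\log(g(t)/\bar g(t))\ge(c_0/6)\exp(-\kappa/\sqrt t)$. Therefore
\[
e_0-\bar e_0\ge c\int_{t_1}^\infty g(t)\exp(-\kappa/\sqrt t)\,dt\ge cW(\kappa).
\]
The last step holds because $\exp(-\kappa/\sqrt t)$ increases in $t$. The part of \eqref{eq:W} over $[1,t_1]$ is thus at most $t_1/\int_{t_1}^\infty g$ times the rest. Now apply \eqref{eq:two}.

\vspace{0.2cm}\noindent
{\em Part b.} Let $\sigma=\sum_{i=1}^rw_i\delta_{x_i}$. Then $g(t)=\prod_i(1+(t-1)x_i)^{-w_i/x_i}\asymp t^{-1-\beta}$ on $[1,\infty)$. If $\epsilon$ is a constant multiple of $n^{-1/2}$, direct integration gives
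\begin{equation}\label{eq:rn}
\int_1^\infty g(t)\big(1-\exp(-\epsilon(t-1))\big)\,dt\asymp r_n .
\end{equation}

For the upper bound, Lemma~\ref{l:data} lets us assume that $|\bar m_j-m_j|\le\epsilon$ for $j\le2r$, with $\epsilon=Cn^{-1/2}$. Use \eqref{eq:herm} with $\Pi(x)=\prod_i(x-x_i)^2$. Since all $x_i$ are positive, $\Pi(\zeta)\ge c(1+|\zeta|)^{2r}$. The coefficients of $p_t$ are therefore at most $C|\zeta|/(1+|\zeta|)=C/t$ in modulus. Also $0\le\int\Pi\,d\bar\sigma=\int\Pi\,d(\bar\sigma-\sigma)\le C\epsilon$. It follows that $-C\epsilon/t\le\bar S(t)-S(t)\le C\epsilon$, and so
\[
g(t)\exp(-C\epsilon(t-1))\le\bar g(t)\le g(t)\,t^{C\epsilon},\qquad(t\ge1).
\]
By \eqref{eq:rn}, $-Cr_n\le\bar e_0-e_0\le C\epsilon$ for large $n$. This proves $|I_\alpha|/n=O_P(r_n)$, and hence $L_n(\nu)\le Cr_n$.

For the lower bound, take $\bar\sigma=\sigma+\epsilon\delta_0$. Then $\bar g(t)=g(t)\exp(-\epsilon(t-1))$ and $\bar G(s)=G(s)\exp(\epsilon s)$. The coefficients $a_j$ of $(1-x_1s)^{-w_1/x_1}$ satisfy $a_{j-1}\le Ka_j$ for some $K$. Multiplication by a series with nonnegative coefficients preserves this inequality, so $q_{j-1}\le Kq_j$. Hence $q_j\le\bar q_j\le\exp(K\epsilon)q_j$, and
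\[
h^2(n\nu,n\bar\nu)\le n\psi(1)\big(\exp(K\epsilon/2)-1\big)^2 .
\]
Choose $\epsilon=cn^{-1/2}$ with $c$ small. Then \eqref{eq:two} and \eqref{eq:rn} give $L_n(\nu)\ge cr_n$.

\section{Calculations for the Examples}\label{a:ex}

If $U$ has a density $u(b)$ for large $b$, then $\sigma$ has the density $(1+b)u(b)$ at $x=1/(1+b)$. Theorem~\ref{t:rates}a therefore applies whenever $\liminf_{b\to\infty}bu(b)>0$.

\vspace{0.2cm}\noindent
{\em Inverse Gaussian.} Let $\tilde\nu$ have density proportional to $\lambda^{-3/2}\exp(-b_0\lambda-c_0/\lambda)$. Then $g(t)$ is proportional to $(t+b_0)^{-1/2}\exp(-2\sqrt{c_0(t+b_0)})$, and
\[
S(t)=\frac1{2(t+b_0)}+\sqrt{\frac{c_0}{t+b_0}} .
\]
Thus $u(b)=\pi^{-1}\sqrt{c_0/(b-b_0)}$ for $b>b_0$. Splitting \eqref{eq:W} at $t=\kappa\ge1$ gives
\[
g(\kappa+1)\exp(-\sqrt\kappa)\le W(\kappa)\le e_0\exp(-\sqrt\kappa)+\int_\kappa^\infty g .
\]
Hence $-\log W(\kappa)\asymp\sqrt\kappa$, and \eqref{eq:IG} follows.

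\vspace{0.2cm}\noindent
{\em Lognormal.} The measure $\nu$ is again proportional to a lognormal law, with log-variance $\varsigma^2$ and some log-mean $m$. Define the entire function
\[
\Phi(z)=\int_{-\infty}^\infty\exp\Big(zw-\exp(w)-\frac{w^2}{2\varsigma^2}\Big)dw .
\]
With $z=(m+\log t)/\varsigma^2$, the function $g(t)$ is proportional to $\exp(-\varsigma^2z^2/2)\Phi(z)$. Therefore
\begin{equation}\label{eq:A}
A(t)=z-\frac{\Phi^{(1)}(z)}{\varsigma^2\Phi(z)} .
\end{equation}
By analytic continuation this holds for all $t\in\mathbb C\setminus(-\infty,0]$.

For real $a$, let $Y_a$ have density proportional to the integrand of $\Phi(a)$, and let $w_a$ be its mean. The Brascamp--Lieb inequality \cite{BL} states that a variable $Y$ with density proportional to $\exp(-V)$, where $V^{(2)}>0$, has variance at most $E(1/V^{(2)}(Y))$. As $a\to\infty$ we have $Y_a\to\infty$ in probability, and so
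\[
\mathrm{Var}(Y_a)\le E\big[(\exp(Y_a)+\varsigma^{-2})^{-1}\big]\to0 .
\]
Consequently, uniformly for bounded real $\theta$, $\Phi(a+\mathrm i\theta)\ne0$ for large $a$, and
\[
\frac{\Phi^{(1)}(a+\mathrm i\theta)}{\Phi(a+\mathrm i\theta)}=w_a+\frac{E[(Y_a-w_a)\exp(\mathrm i\theta(Y_a-w_a))]}{E[\exp(\mathrm i\theta(Y_a-w_a))]}=w_a+o(1).
\]
By \eqref{eq:A}, $A$ extends continuously from the upper half-plane to the points $-b$ with $b$ large, and $\mathrm{Im}\,A(-b+\mathrm i0)\to\pi/\varsigma^2$. The Stieltjes inversion formula shows that $U$ has a density there, with $bu(b)=\pi^{-1}\mathrm{Im}\,A(-b+\mathrm i0)\to1/\varsigma^2$.

Integration by parts and Jensen's inequality give $a=E(\exp(Y_a))+w_a/\varsigma^2\ge\exp(w_a)+w_a/\varsigma^2$. Since $w_a$ increases with $a$, it follows that $w_a=O(\log a)$. Hence $A(t)\sim(\log t)/\varsigma^2$ and $\log g(t)\sim-(\log t)^2/(2\varsigma^2)$ as $t\to\infty$.

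For $0<\delta<2$ and $\kappa\ge1$,
\[
\exp(-1)\,g(\kappa^2+1)\le W(\kappa)\le e_0\exp(-\kappa^{\delta/2})+\int_{\kappa^{2-\delta}}^\infty g .
\]
Letting $\kappa\to\infty$ and then $\delta\to0$ gives $\log W(\kappa)\sim-2(\log\kappa)^2/\varsigma^2$. Theorem~\ref{t:rates}a now gives \eqref{eq:LN}.

\begin{thebibliography}{99}
\small
\bibitem{BB} Behme, A. and Bondesson, L. (2015). A class of scale mixtures of gamma($k$)-distributions that are generalized gamma convolutions. arXiv:1507.04017.
\bibitem{Bond} Bondesson, L. (1992). {\em Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Lecture Notes in Statistics 76. Springer.
\bibitem{BL} Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\em J. Funct. Anal.} 22, 366--389.
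\bibitem{Bulmer} Bulmer, M. G. (1974). On fitting the Poisson lognormal distribution to species-abundance data. {\em Biometrics} 30, 101--110.
\bibitem{CLX} Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. {\em Ann. Statist.} 41, 722--750.
\bibitem{Chao} Chao, A. (1984). Nonparametric estimation of the number of classes in a population. {\em Scand. J. Statist.} 11, 265--270.
\bibitem{DS} Daley, T. and Smith, A. D. (2016). Better lower bounds for missing species: improved non-parametric moment-based estimation for large experiments. arXiv:1605.03294.
\bibitem{Donoho} Donoho, D. L. (1988). One-sided inference about functionals of a density. {\em Ann. Statist.} 16, 1390--1420.
\bibitem{DHKR} Durot, C., Huet, S., Koladjo, F. and Robin, S. (2014). Nonparametric species richness estimation under convexity constraint. arXiv:1404.4830.
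\bibitem{ET} Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: How many words did Shakespeare know? {\em Biometrika} 63, 435--447.
\bibitem{Engen} Engen, S. (1974). On species frequency models. {\em Biometrika} 61, 263--270.
\bibitem{FCW} Fisher, R. A., Corbet, A. S. and Williams, C. B. (1943). The relation between the number of species and the number of individuals in a random sample of an animal population. {\em J. Anim. Ecol.} 12, 42--58.
\bibitem{FHK} Furman, E., Hackmann, D. and Kuznetsov, A. (2020). On log-normal convolutions: An analytical--numerical method with applications to economic capital determination. {\em Insurance Math. Econom.} 90, 120--134.
\bibitem{GM} Golub, G. H. and Meurant, G. (2010). {\em Matrices, Moments and Quadrature with Applications}. Princeton University Press.
\bibitem{Hack} Hackmann, D. (2019). Wiener--Hopf factorization for the normal inverse Gaussian process. arXiv:1902.08804.
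\bibitem{Harris} Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. {\em Ann. Math. Statist.} 30, 521--548.
\bibitem{KOG} Koladjo, F., Ohannessian, M. I. and Gassiat, E. (2017). A truncation model for estimating species richness. arXiv:1705.07509.
\bibitem{Lav} Laverny, O., Masiello, E., Maume-Deschamps, V. and Rulli\`ere, D. (2021). Estimation of multivariate generalized gamma convolutions through Laguerre expansions. arXiv:2103.03200.
\bibitem{LL} Li, C. T. and Li, K.-H. (2020). Species abundance distribution and species accumulation curve: A general framework and results. arXiv:2011.07270.
\bibitem{ML} Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. {\em Ann. Statist.} 35, 917--930.
\bibitem{OSW} Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. {\em Proc. Natl. Acad. Sci. USA} 113, 13283--13288.
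\bibitem{PW} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem{Robbins} Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. {\em Ann. Math. Statist.} 41, 1397--1409.
\bibitem{SSV} Schilling, R. L., Song, R. and Vondra\v cek, Z. (2012). {\em Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter.
\bibitem{Sichel} Sichel, H. S. (1975). On a distribution law for word frequencies. {\em J. Amer. Statist. Assoc.} 70, 542--547.
\bibitem{Thorin} Thorin, O. (1977). On the infinite divisibility of the lognormal distribution. {\em Scand. Actuar. J.} 1977, 121--148.
\bibitem{WB} Willis, A. and Bunge, J. (2015). Estimating diversity via frequency ratios. {\em Biometrics} 71, 1042--1049.
\bibitem{WS} Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\em Ann. Statist.} 23, 339--362.
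\bibitem{WY} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\em Ann. Statist.} 47, 857--883.
\end{thebibliography}

\end{document}
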